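# Optimal Competitive Ratios for Chasing Functions with Quadratic Growth: Negative Curvature and Multiple Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

In function chasing, a learner sees a cost function in each round, picks a point, and pays for the value at that point and for its movement. For convex costs with quadratic growth, the best dimension-free competitive ratios are now known. They are $\Theta(\kappa^{1/3})$ for Euclidean movement and condition number $\kappa$, and $\Theta(\lambda^{-1/2})$ for squared movement and growth parameter $\lambda\le1$. Convexity is lost when the costs have negative curvature, and also when the learner has several servers and pays only for the best one. In both cases the known guarantees are linear in $\kappa$ or $1/\lambda$.

We determine the optimal ratios in both cases. For nonconvex costs, we give formulas in terms of the spectrum of the negative curvature, tight up to universal constants for both movement costs. A single direction of negative curvature can raise the two ratios to $\Theta(\kappa^{1/2})$ and $\Theta(\lambda^{-3/4})$. For convex costs, Euclidean movement and any fixed number $k\ge2$ of servers, the optimal ratio is $\widetilde\Theta(\kappa^{1/2})$, independently of the dimension and the horizon. These rates require randomization: deterministic learners can improve on the linear guarantees by at most a logarithmic factor.

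**Keywords:** function chasing, quadratic growth, nonconvex optimization, $k$-server problem, competitive ratio

## 1 Introduction

We study function chasing, a model of online decisions that are costly to change. In round $t$, a function $f_t\ge0$ is revealed and the learner chooses $x_t\in\mathcal X\subseteq\mathbb R^d$. Its total cost is
$$\sum_{t=1}^T\big(f_t(x_t)+m(x_t,x_{t-1})\big),$$
the sum of hitting and movement costs. The movement cost is either Euclidean, $m(x,y)=\|x-y\|$, or squared, $m(x,y)=\frac12\|x-y\|^2$. A learner has competitive ratio $\rho$ if, on every sequence fixed in advance, its expected cost is at most $\rho$ times the offline optimum OPT. The ratio is dimension-free if it does not depend on $d$, $\mathcal X$ or $T$.

For general convex costs and Euclidean movement, the optimal ratio is $\Theta(d)$ (Sellke, 2020; Argue et al., 2021; Christianson, 2026). Dimension-free bounds therefore need more structure, such as quadratic growth around a minimizer $v_t$:
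$$f_t(x)-f_t(v_t)\ge\tfrac{\lambda_t}2\|x-v_t\|^2.\tag{1}$$
He et al. (2026) settled the convex case. For $\kappa\lambda_t$-smooth costs and Euclidean movement they obtained $O(\kappa^{1/3})$, matching a lower bound of Argue et al. (2020). For squared movement and $\lambda_t=\lambda$ they found the exact ratio, which is asymptotic to $\lambda^{-1/2}$ as $\lambda\to0$.

Without convexity, the known ratios are $O(\kappa)$ and $1+4/\lambda$. The bound $O(\kappa)$ is also the best known for convex costs with several servers (Bubeck et al., 2021), where the hitting cost is a nonconvex function of the configuration. This paper determines how much of the gain from convexity survives in these settings.

### 1.1 Main results

Suppose that $f_t(x)+\frac12x^\top Q_tx$ is convex for a matrix $Q_t\succeq0$, which may change in every round. We bound the spectrum of $Q_t/\lambda_t$ by a sequence $\theta_1\ge\theta_2\ge\dots\ge0$; see Section 3 for the precise assumptions. Define
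$$\bar\theta_n=\frac{\theta_1+\dots+\theta_n}{n},\qquad\Gamma(\omega)=\min_{n\ge1}\big(\omega n+\bar\theta_n\big).$$

**Euclidean movement.**

**Theorem 1.** *Under Assumptions 1, 2 and 3, the optimal dimension-free randomized competitive ratio is $\Theta\big(\kappa^{1/3}+\Gamma(1)\big)$.*

**Squared Euclidean movement.**

**Theorem 2.** *Under Assumptions 1, 2 and 4, the optimal dimension-free randomized competitive ratio is $\Theta\big(\Gamma(\lambda^{-1/2})\big)$.*

The constants are universal, and $\theta=0$ recovers the convex rates. As an example, let $\lambda\le1$ and
$$f_t(x)=\tfrac\lambda2\|x\|^2+\tfrac1b\textstyle\sum_{j\le b}\ell_{t,j}(\langle a_{t,j},x\rangle),$$
where $\|a_{t,j}\|\le1$ and the losses $\ell_{t,j}\ge0$ satisfy $|\ell_{t,j}''|\le1$. Then we can take $\operatorname{tr}Q_t\le1$. The two ratios are $O(\lambda^{-1/2})$ and $O(\lambda^{-3/4})$ for every batch size $b$, even for nonconvex losses.

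Randomization is useless for convex costs. Here it gives a polynomial improvement.

**Theorem 3.** *Let $\rho_0=\kappa^{1/3}$ in the setting of Theorem 1 and $\rho_0=\lambda^{-1/2}$ in that of Theorem 2. The optimal dimension-free deterministic ratio is $O(\rho_0+\theta_1)$ and $\Omega\big(\rho_0+\theta_1/\log(2+\theta_1)\big)$.*

**Multiple servers.** In $k$-chasing, the learner has $k$ servers that start at a common point of $\mathbb R^d$. It pays $\min_if_t(x_t^i)+\sum_i\|x_t^i-x_{t-1}^i\|$ in round $t$.

**Theorem 4.** *Fix $k\ge2$ and let $\kappa\ge2$. Suppose that each $f_t$ is convex, is $\kappa\lambda_t$-smooth and satisfies (1) on $\mathbb R^d$. The optimal dimension-free randomized ratio is $O(\sqrt\kappa\log^{k+4}\kappa)$ and $\Omega(\sqrt\kappa)$. Every deterministic learner has ratio $\Omega(\kappa/\log\kappa)$. The constants depend only on $k$, and the lower bounds use strongly convex costs.*

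In the following summary, the nonconvex rows take $\theta_2=0$ and $\theta_1$ as large as the assumptions allow.

| Setting | Previous bound | Randomized | Deterministic |
|---|---|---|---|
| Euclidean, one negative direction | $O(\kappa)$ | $\Theta(\kappa^{1/2})$ | $\widetilde\Theta(\kappa)$ |
| Squared, one negative direction | $O(1/\lambda)$ | $\Theta(\lambda^{-3/4})$ | $\widetilde\Theta(1/\lambda)$ |
| Euclidean, convex, $k\ge2$ servers | $O(\kappa)$ | $\widetilde\Theta(\kappa^{1/2})$ | $\widetilde\Theta(\kappa)$ |

Our algorithms are explicit, but they are not computationally efficient.

### 1.2 Key techniques

**Negative curvature.** For every guess $y$, the function $f_t(x)+\frac12(x-y)^\top Q_t(x-y)$ is a convex upper bound on $f_t$. If $y$ is the comparator plus Gaussian noise of covariance $I/n$, the expected excess at the comparator is $\operatorname{tr}Q_t/(2n)$. Inside a unit ball, such a guess costs only $O(n)$ nats of information, whatever the dimension. We run one convex algorithm per guess and aggregate them. Quadratic growth reduces the general problem to problems in balls.

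**Multiple servers.** We describe the comparator by short lists of gradient steps, one list per distance scale. Done directly, this loses factors of $\log T$, both in naming rounds and in counting scales. We show that only $\exp(O(\log^2\kappa))$ rounds need names. Small scales are passed to an algorithm for fewer servers, and random doubling handles the case in which all servers are close together.

**Lower bounds.** The costs force the learner to commit to a word of an error-correcting code. Revealing one bit can then force a move of constant length.

**Organization.** Sections 2 and 3 cover related work and preliminaries. Sections 4, 5 and 6 prove the upper bounds, and Section 7 proves the lower bounds. Section 8 concludes. Appendix A contains the supporting proofs.

## 2 Related work

**Dimension-free chasing.** Chen et al. (2018) gave dimension-free ratios for polyhedral costs. For strongly convex costs, Goel et al. (2019) proved that $\frac12(1+\sqrt{1+4/\lambda})$ is optimal under squared movement. Argue et al. (2020) proved the lower bound $\Omega(\kappa^{1/3})$ under Euclidean movement. Both lower bounds extend to randomized learners by Jensen's inequality.

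**Nonconvex costs.** The $O(\kappa)$ analysis of Argue et al. (2020) for moving toward the minimizer uses only two-sided quadratic bounds. For squared movement, Lin et al. (2020) and Zhang et al. (2021) obtained $O(1/\lambda)$ without convexity. Lin et al. also studied convexifiable costs with predictions. Offline, Vavasis (1992) handled few negative eigenvalues by searching their eigenspace. In our setting that eigenspace changes in every round.

**Multiple servers.** Bubeck et al. (2021) introduced $k$-chasing and showed that no finite ratio exists for general convex costs when $k,d\ge2$. For well-conditioned costs and fixed $k$, their Corollary 3.6 gives $O(\kappa)$, also deterministically.

**Borrowed tools.** Lemma 7 is the shrinking dartboard rule of Geulen et al. (2010), used with lookahead. Shifted Gaussian priors come from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Experts that guess the update rounds of a mistake-bounded learner are due to Ben-David et al. (2009). Aggregation across distance scales follows Bartal et al. (1997), and induction on the number of servers goes back to Fiat et al. (1994).

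## 3 Preliminaries

**Notation.** We write $\mathbb B(c,R)$ for a closed ball and $\|x\|_Q^2=x^\top Qx$. The *length* of a path is the total distance it travels. We call $\lambda_t$ the *weight* of round $t$. The learner knows the parameters of the class and receives $v_t,\lambda_t,Q_t$ together with $f_t$.

**Assumption 1.** The set $\mathcal X$ is closed and convex. Each $f_t:\mathbb R^d\to[0,\infty)$ satisfies $f_t(x)\ge\frac{\lambda_t}2\|x-v_t\|^2$ on $\mathcal X$, where $\lambda_t>0$ and $v_t\in\mathcal X$.

This follows from (1), after projecting $v_t$ onto $\mathcal X$ if necessary. Our lower bounds satisfy (1) itself.

**Assumption 2.** The function $f_t(x)+\frac12\|x\|_{Q_t}^2$ is convex, where $Q_t\succeq0$. For every $n$, the $n$ largest eigenvalues of $Q_t$ sum to at most $n\lambda_t\bar\theta_n$.

**Assumption 3 (Euclidean movement).** Each $f_t$ is $\kappa\lambda_t$-smooth on $\mathbb R^d$, where $\kappa\ge1$ and $\theta_1\le\kappa$.

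**Assumption 4 (squared movement).** We have $\lambda_t=\lambda\le1$ and $\theta_1\le1/\lambda$.

The next three lemmas are proved in Appendix A.1.

**Lemma 5.** *If $g\ge0$ is $L$-smooth on $\mathbb R^d$, then $\|\nabla g(x)\|^2\le2Lg(x)$ and $g(x)\le2g(y)+L\|x-y\|^2$.*

**Lemma 6.** *Consider an interval of rounds with total weight $\Lambda$, and let $c'=\sum_t\lambda_tv_t/\Lambda$. Suppose that a path of one or more servers has length $P$ and hitting cost $H$ on this interval. Then $c'$ is within $P+\sqrt{2H/\Lambda}$ of the convex hull of its final positions.*

**Lemma 7.** *Let $\pi$ be a prior on experts with losses $\ell_t\ge0$, let $\beta>0$, and let $\pi_t\propto e^{-\beta\sum_{s\le t}\ell_s}\pi$. Draw $Y_0\sim\pi$. In round $t$, keep $Y_t=Y_{t-1}$ with probability $e^{-\beta\ell_t(Y_{t-1})}$, and otherwise redraw $Y_t\sim\pi_t$. For every distribution $\nu$, both $\beta\sum_t\mathbb E\ell_t(Y_t)$ and the expected number of redraws are at most*
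$$\beta\,\mathbb E_\nu\textstyle\sum_t\ell_t+\mathrm{KL}(\nu\|\pi).$$

## 4 Euclidean movement

### 4.1 Gaussian Convexification

We first describe an algorithm that starts at $0\in\mathcal X$ and stays in $\mathcal K=\mathcal X\cap\mathbb B(0,1)$. It applies to both movement costs.

**Algorithm 1.** The inputs are an integer $n\ge1$, a step size $\eta$ and a bound $\Lambda$ on the total weight.

1. *Prior.* Choose $(a_1,\dots,a_n)$ uniformly among the vectors in $\{1/n,\dots,n/n\}^n$ with sum at most 2. With independent $y_0,\xi_1,\dots,\xi_n\sim N(0,I/n)$, set
$$y_j=\sqrt{1-a_j}\,y_{j-1}+\sqrt{a_j}\,\xi_j.$$
Let $\pi$ be the law of $y=(a,y_0,\dots,y_n)$. Given $a$, every $y_j$ has law $N(0,I/n)$.
2. *Surrogates.* Put round $t$ in cell $j(t)=\lceil n\sum_{s\le t}\lambda_s/\Lambda\rceil$. Split $Q_t=Q_t'+Q_t''$ spectrally, with the $n$ largest eigenvalues in $Q_t'$. Define
$$g_t^y(x)=f_t(x)+\tfrac12\|x-y_{j(t)}\|^2_{Q_t'}+\tfrac12\|x\|^2_{Q_t''}.$$
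3. *Experts.* Expert $y$ starts at $0$ and moves to
$$x_t^y=\arg\min_{x\in\mathcal K}\big\{g_t^y(x)+\|x-x_{t-1}^y\|^2/(2\eta)\big\}.$$
4. *Decision.* Apply Lemma 7 with $\beta=1$ and $\ell_t(y)=g_t^y(x_t^y)+m(x_t^y,x_{t-1}^y)$. Play $x_t^{Y_t}$.

Each $g_t^y$ is at least $f_t$. It is convex because it differs from $f_t+\frac12\|\cdot\|_{Q_t}^2$ by an affine function.

### 4.2 Theoretical analysis

**Lemma 8.** *Suppose that the total weight is at most $\Lambda$, and that some path $w_0=0,w_1,\dots$ in $\mathcal X$ has length at most 1 and hitting cost at most 1. The expected cost of Algorithm 1 is*

- *$O(\kappa^{1/3}+n+\bar\theta_n)$ for Euclidean movement, with $\Lambda=2$ and $\eta=\kappa^{-1/3}$;*
- *$O(n+\Lambda\bar\theta_n)$ for squared movement, with $\eta=1$.*

**Proof.** We first bound the loss of one expert. Fix $y$, drop it from the notation, and put $G=\sum_tg_t(w_t)$. Strong convexity of the proximal objective gives
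$$g_t(x_t)+\frac{\|x_t-x_{t-1}\|^2}{2\eta}\le g_t(w_t)+\frac{\|w_t-x_{t-1}\|^2-\|w_t-x_t\|^2}{2\eta}.$$
All points lie in the unit ball, so $\|w_t-x_{t-1}\|^2\le\|w_{t-1}-x_{t-1}\|^2+4\|w_t-w_{t-1}\|$. Summing yields
$$\sum_t\Big(g_t(x_t)+\frac{\|x_t-x_{t-1}\|^2}{2\eta}\Big)\le G+\frac2\eta.\tag{2}$$
For squared movement this says $\sum_t\ell_t\le G+2$.

For Euclidean movement, $g_t$ is $2\kappa\lambda_t$-smooth. The optimality condition tested at $x_{t-1}$ and Lemma 5 give
$$\|x_t-x_{t-1}\|\le\eta\|\nabla g_t(x_t)\|\le2\eta\sqrt{\kappa\lambda_tg_t(x_t)}\le g_t(x_t)+\eta^2\kappa\lambda_t.$$
Together with (2), this gives $\sum_t\ell_t\le2G+6\kappa^{1/3}$.

We next choose $\nu$. Let $\bar w_j$ be the value of $w$ in the first round of cell $j$. Set $\bar w_0=0$, and $\bar w_j=\bar w_{j-1}$ if the cell is empty. Let $a_j$ be the least positive multiple of $1/n$ that is at least $\|\bar w_j-\bar w_{j-1}\|$. Then $\sum_ja_j\le2$. Obtain $\nu$ from $\pi$ by fixing this $a$ and adding $\bar w_j$ to each $y_j$.

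There are at most $\binom{2n}n\le4^n$ choices of $a$, and $\|\bar w_j-\sqrt{1-a_j}\,\bar w_{j-1}\|\le2a_j$. By the chain rule,
$$\mathrm{KL}(\nu\|\pi)\le n\ln4+\sum_j\frac{n(2a_j)^2}{2a_j}\le6n.$$

Under $\nu$ we have $y_j\sim N(\bar w_j,I/n)$, so
$$\mathbb E_\nu G\le1+\frac12\sum_t\Big(\frac{\operatorname{tr}Q_t'}n+\|Q_t''\|+\lambda_t\theta_1\|w_t-\bar w_{j(t)}\|^2\Big).$$
The first two terms in the bracket are each at most $\lambda_t\bar\theta_n$. In each cell, the rounds after the first have total weight at most $\Lambda/n$. The lengths of $w$ inside the cells sum to at most 1, so the third terms sum to at most $\theta_1\Lambda/n\le\Lambda\bar\theta_n$. Hence $\mathbb E_\nu G\le1+\frac32\Lambda\bar\theta_n$.

In round $t$ the learner pays at most $\ell_t(Y_t)$, plus 2 if it redraws. Lemma 7 bounds its expected cost by $3(\mathbb E_\nu\sum_t\ell_t+6n)$, which proves both claims. ∎

**Proof of the upper bound in Theorem 1.** Let $n$ attain $\Gamma(1)$, and put $\rho=\kappa^{1/3}+\Gamma(1)$. The learner works in phases, each with a center $c$; the first center is $x_0$. Let $\phi(t)$ be the optimal cost, starting from $c$, of the rounds of the phase up to $t$. Let $\Lambda(t)$ be their total weight.

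- If $\phi(t)=0$, the learner plays $c$ and pays nothing.
- If $0<\phi(t)\Lambda(t)<1$, let $R$ be the least power of two with $R\ge\phi(t)$. On each maximal interval with the same $R$, the learner runs a fresh copy of Algorithm 1 on the costs $f_t(c+Rx)/R$. It returns to $c$ afterward.
- If $\phi(t)\Lambda(t)\ge1$, it plays the endpoint of a path attaining $\phi(t)$ and closes the phase. The next center is the point $c'$ of Lemma 6.

Moves made between rounds can be merged by the triangle inequality.

In the second case, the rescaled weights $R\lambda_t$ sum to at most 2. The path attaining $\phi$ at the end of the interval satisfies the hypothesis of Lemma 8. The interval therefore costs $O(\rho R)$. If $\phi_p$ is the final value of $\phi$ in phase $p$, the radii of that phase sum to at most $4\phi_p$.

When the phase closes, $\sqrt{2H/\Lambda}\le\sqrt{2H\phi_p}\le H+\phi_p/2$. By Lemma 6, any path of cost $C$ in the phase ends within $C+\phi_p/2$ of $c'$. Applying this to the path attaining $\phi_p$ shows that closing costs $O(\phi_p)$. The whole phase thus costs $O(\rho\phi_p)$.

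Let the offline optimum pay $C_p$ in phase $p$ and begin that phase at distance $D_p$ from the center. Then
$$D_1=0,\qquad\phi_p\le D_p+C_p,\qquad D_{p+1}\le C_p+\phi_p/2.$$
Summing gives $\sum_p\phi_p\le4\,\mathrm{OPT}$. ∎

## 5 Squared movement

**Proof of the upper bound in Theorem 2.** Use phases of $W=\lceil\lambda^{-1/2}\rceil$ rounds, so that $1/W\le\lambda W\le2\sqrt\lambda$. For a phase with first round $s$ and center $c$, define
$$\phi(t)=\min_{w_{s-1},\dots,w_t\in\mathcal X}\Big\{\frac{\|w_{s-1}-c\|^2}W+\sum_{j=s}^t\big(f_j(w_j)+\tfrac12\|w_j-w_{j-1}\|^2\big)\Big\}.$$
By Cauchy–Schwarz, a minimizing path has length at most $\sqrt{3W\phi(t)}$, counted from $c$.

The learner plays $c$ while $\phi(t)=0$. Afterward, let $R$ be the least power of two with $R\ge\sqrt{3W\phi(t)}$. On each maximal interval with the same $R$, it runs Algorithm 1 on $f_t(c+Rx)/R^2$ with $\Lambda=\lambda W$, and then returns to $c$. By Lemma 8 this costs $O(R^2(n+\sqrt\lambda\,\bar\theta_n))$. The values $R^2$ in phase $p$ sum to at most $16W\phi_p$.

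The next center is again the point $c'$ of Lemma 6. A path with hitting cost $H$ and movement cost $M$ in the phase ends within
$$\sqrt{2WM}+\sqrt{2WH}\le2\sqrt{W(H+M)}$$
of $c'$. For the path attaining $\phi_p$, this gives $\|c'-c\|^2\le16W\phi_p$. For the offline optimum, it gives $\phi_{p+1}\le4C_p+C_{p+1}$, and hence $\sum_p\phi_p\le5\,\mathrm{OPT}$.

Each actual move combines at most three of the moves above, which multiplies the squared cost by at most 3. The ratio is $O(W(n+\sqrt\lambda\,\bar\theta_n))=O(n\lambda^{-1/2}+\bar\theta_n)$ for every $n$. ∎

**Proof of the upper bounds in Theorem 3.** Take $Q_t'=0$ and $Q_t''=Q_t$ in Algorithm 1. All experts coincide, and $G\le1+\Lambda\theta_1/2$. The two phase arguments are deterministic and apply unchanged. ∎

## 6 Multiple servers

In this section, constants may depend on $k$, and "poly" means $\kappa^{O(1)}$. Subtracting minimum values can only increase the ratio, so we assume $f_t(v_t)=0$. Then
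$$\tfrac{\lambda_t}2\|x-v_t\|^2\le f_t(x)\le\tfrac{\kappa\lambda_t}2\|x-v_t\|^2.\tag{3}$$
We prove the following statement by induction on $k$.

**Proposition 9.** *There are $A_k=O(1)$, $\rho_k=O(\sqrt\kappa\log^{k+4}\kappa)$ and a randomized algorithm $\mathcal A_k(c,B)$ with the following properties. It starts with all servers at $c$ and never leaves $\mathbb B(c,A_kB)$. Its expected cost is at most $\rho_kB$ whenever $\mathrm{OPT}\le B$.*

The upper bound in Theorem 4 follows by taking $B$ to be the least power of two that is at least the current optimum, and restarting from $c$ whenever $B$ changes.

For $k=1$, apply Theorem 1 with $\theta=0$ and $\mathcal X=\mathbb B(c,B)$. Now let $k\ge2$, and take $A_j$ and $\rho_j$ nondecreasing for $j<k$. Put
$$U=k\lceil\log_2(320k\sqrt\kappa)\rceil,\qquad K=128k(6U+5),\qquad\delta=1/K.$$

The *inner cost* of a path on an interval is its cost there, without the move into the first round. A path is *$(c,R)$-admissible* if it stays in $\mathbb B(c,2R)$, has inner cost at most $R$, and all its configurations have diameter at least $\delta R$.

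**Lemma 10.** *There is a randomized algorithm that starts at $c$, stays in $\mathbb B(c,O(R))$, and has expected cost $O\big(R(\rho_{k-1}+\sqrt\kappa\log^5\kappa)\big)$ on every sequence that has a $(c,R)$-admissible path.*

### 6.1 Chasing an admissible path

Rescale so that $c=0$ and $R=1$. The next lemma removes the dependence on the horizon. Its proof is in Appendix A.2.

**Lemma 11.** *There are $\varepsilon=1/\mathrm{poly}$ and a deterministic online rule that declares some rounds to be ticks and maintains a growing set $Z$ of landmarks. Initially $Z=\{0\}$, and each later landmark is the point $v_t$ of a tick $t$, added in that round. Call round $t$ heavy if $v_t$ is within $\varepsilon$ of the current $Z$, and light otherwise. If an admissible path exists, then:*

1. *Both $|Z|$ and the total weight of light rounds are at most poly. There are at most $\exp(O(\log^2\kappa))$ ticks.*
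2. *There is a path $w$ in $\mathbb B(0,8)$ of length $O(\log\kappa)$ and hitting cost at most 2, and a partition of the rounds into intervals that begin at ticks. At most $1/\varepsilon$ intervals are exceptional single rounds. Every other interval has a scale $r\in[\varepsilon,1/16]$ that is a power of two, and these scales sum to at most 2.*
3. *On an interval of scale $r$, the inner cost of $w$ is at most $r$. In its first configuration $u$, no distance between servers lies in $(8r,50\kappa r]$, so the servers form clusters of diameter at most $8r$. If there is only one cluster, then no landmark present during the interval is within $3r$ of any $u^i$.*

**Proof of Lemma 10.** Let $n=\lceil\sqrt\kappa\rceil$. Choose a power of two $\sigma_0=1/\mathrm{poly}$ such that $\sigma_0\le\varepsilon$ and $\kappa\sigma_0^2$ times the bound on the light weight is at most 1. The *levels* are $\sigma=8,4,\dots,\sigma_0$, and there are $L=O(\log\kappa)$ of them. Let $N_\sigma=\lceil Cn\log\kappa/\sigma\rceil$ for a large constant $C$, and let $N=\sum_\sigma N_\sigma$.

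*Named rounds.* Assign each heavy round to its nearest landmark. Every light round is *eligible*. A heavy round is eligible if the rounds assigned to its landmark, from the latest tick through the present round, have total weight at most $2/\varepsilon$.

Mark each eligible round independently with probability $\min\{1,\kappa N\lambda_t\}$. Ticks and marked rounds are *named* $1,2,\dots$ in order of arrival. By Lemma 11(1), their expected number is at most $\exp(O(\log^2\kappa))$. A *named point* is $0$ or the point $v_t$ of a named round seen so far.

*Scripts.* At each level, each server has a register, which is empty or holds a point. A *script* has, for each level $\sigma$, a list of $N_\sigma$ instructions. Each instruction specifies a named round in which it is executed and does one of the following:

- nothing;
- clear a register of this level, or set it to a named point;
- *step* a register $z$ of this level to $z-\frac\sigma{\sqrt n}\nabla f_t(z)/\|\nabla f_t(z)\|$;
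- start or stop a *run* of $\mathcal A_{|S|}(z,k\sigma)$ on a proper subset $S$ of the servers, where $z$ is a named point. The run receives the requests with $\|v_t-z\|\le\sqrt\kappa\,\sigma$.

Undefined or conflicting instructions are ignored.

Let $A=kA_{k-1}+6$. To find the position of a server, start with $p=0$ and scan the levels from large to small. If a run of level $\sigma$ places the server within $A\sigma$ of $p$, use that position and stop. Otherwise, if its register is within $A\sigma$ of $p$, replace $p$ by the register. If the scan finishes, use $p$.

Two scripts that agree above level $\sigma$ therefore place each server within $4A\sigma$ of each other. Likewise, an instruction of level $\sigma$ moves a server by at most $4A\sigma$.

*Aggregation.* Condition on the marks and on the random bits of all possible runs. Every script is then a deterministic online algorithm. Put a prior on each level's list by drawing instructions independently, with name $j$ having probability proportional to $j^{-2}$. A list that uses only names up to $M$ has prior probability at least $\exp(-O(N_\sigma\log(M+2)))$.

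We define one algorithm for each choice of the lists above a level $\sigma$. Its children correspond to the possible lists at level $\sigma$, and it simulates them independently. It follows one of them by Lemma 7, with $\beta=1/(4kA\sigma L)$ and with each child's expected cost as its loss. A redraw costs at most $4kA\sigma$. For a child of prior probability $q$, the expected costs satisfy
$$\text{cost(parent)}\le(1+1/L)\big(\text{cost(child)}+4kA\sigma L\ln(1/q)\big).$$
Unroll this over the $L$ levels, and remove the conditioning using concavity of the logarithm. For any script chosen as a function of the input and the marks, the root algorithm has expected cost at most
$$e\,\mathbb E[\text{cost(script)}]+O\Big(L\log^2\kappa\sum_\sigma\sigma N_\sigma\Big)=e\,\mathbb E[\text{cost(script)}]+O(\sqrt\kappa\log^5\kappa).\tag{4}$$

*Two routines.* It remains to build a cheap script from the path $w$ of Lemma 11.Let $P_t^i$ be the distance traveled by $w^i$ up to round $t$. The routine Locate$(i,q)$ first clears each register of server $i$ whose counter $\lfloor P_t^i/\sigma\rfloor$ has changed since it was set. It sets the top register to $0$ if that register is empty. It then sets every empty register with $\sigma\ge\|w_t^i-q\|$ to $q$. A change of counter at one level forces a change at all smaller levels, so the nonempty registers always form an initial segment.

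The routine Fit$(i)$ calls Locate$(i,v_t)$. It then steps the last nonempty register $z$, of level $\sigma$, as long as
$$f_t(z)>\max\{2f_t(w_t^i),\,8\kappa\lambda_t\sigma^2/n\}.$$
While this holds, convexity and Lemma 5 give
$$\Big\langle\frac{\nabla f_t(z)}{\|\nabla f_t(z)\|},z-w_t^i\Big\rangle\ge\frac{f_t(z)/2}{\sqrt{2\kappa\lambda_tf_t(z)}}\ge\frac\sigma{\sqrt n}.$$
Each step therefore reduces $\|z-w_t^i\|^2$ by at least $\sigma^2/n$.

A register starts within $\sigma$ of $w^i$, and $w^i$ travels less than $\sigma$ before the counter changes. During that time the register stays within $2\sigma$ of $w^i$, and the travel raises the squared distance by at most $4\sigma^2$. It thus takes at most $5n$ steps.

After a call, consecutive registers are within $6\sigma$, so the position scan accepts them all. After Fit, either $\sigma<2\|w_t^i-v_t\|$ or $\sigma=\sigma_0$. By (3), the hitting cost is then at most
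$$64\sqrt\kappa\,f_t(w_t^i)+8\kappa\lambda_t\sigma_0^2\,\mathbf 1\big[\|w_t^i-v_t\|<\sigma_0\big].\tag{5}$$

*Runs.* Consider an interval of scale $r$ and a cluster $S$. As soon as some landmark $z$ is within $3r$ of a point $u^i$ with $i\in S$, call Locate$(j,z)$ for all $j\in S$. Then start a run on $S$ from $z$ at level $16r$, and stop it when the next interval begins. Both events happen at ticks, and $|S|<k$ by Lemma 11(3). The choice of $A$ ensures that the scan accepts the run's positions.

The servers of $w$ in $S$ stay within $12r$ of $z$. For a request received by the run, they are within $28\sqrt\kappa\,r$ of $v_t$, while all other servers of $w$ are farther than $30\kappa r$. By (3), a server in $S$ is the cheapest. The run's optimum is thus at most $12kr+r\le16kr$, which is its budget. All runs together have expected cost $O(\rho_{k-1})$.

Suppose that no run receives round $t$, but $w$ serves it with a server $i$ that is in a run. Then $\|w_t^i-v_t\|\ge4\sqrt\kappa\,r$, and the script's server is within $O(r)$ of $w_t^i$. By Lemma 5 and (3), it pays $O(f_t(w_t^i))$.

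*Direct rounds.* Call all remaining rounds *direct*. In each named direct round, call Fit$(i)$ for the server $i$ used by $w$. In an exceptional round, first clear that server's register of level $\sigma_0$. The second term of (5) is then unnecessary, since in that case the register is set to $v_t$. Counting counter values, runs and exceptional rounds shows that $N_\sigma$ instructions suffice at each level.

Consider a heavy, nonexceptional direct round. Its landmark is farther than $3r$ from every $u^i$. For a cluster without a run, this holds by construction. For a cluster with a run from $z$, the landmark is farther than $15r$ from $z$, which suffices. All requests assigned to this landmark in the interval are therefore at distance at least $r$ from every server of $w$. Their total weight is at most $2/r\le2/\varepsilon$.

Hence every nonexceptional direct round is eligible, and the second term of (5) occurs only in light rounds. By the choice of $\sigma_0$, the bounds (5) sum to $O(\sqrt\kappa)$.

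Bound (5) also holds in an unnamed direct round if Fit would issue no instruction. Otherwise call the round *skipped*. A skipped round costs at most $2f_t(w_t^i)+O(\kappa\lambda_t)$ by Lemma 5. Whether Fit would issue an instruction depends only on earlier marks, and at most $N$ such rounds are marked. The expected weight of skipped rounds is therefore at most $N/(\kappa N)=1/\kappa$, and they cost $O(1)$ in expectation.

Finally, instructions cause movement $O(\sum_\sigma\sigma N_\sigma)=O(\sqrt\kappa\log^2\kappa)$. Substituting these bounds in (4) proves the lemma. ∎

### 6.2 Random doubling

**Proof of Proposition 9.** Rescale so that the start is $0$ and $B=1$. The algorithm stops moving if the optimum ever exceeds 1. We may thus fix an optimal path $u$ of cost at most 1.

Extend the costs to $\mathbb R^{d+1}$ by $f_t(x,a)=f_t(x)+\frac{\lambda_t}2a^2$. We use admissibility and Lemma 10 in this space. Projecting the learner's positions to $\mathbb R^d$ only lowers its cost.

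*The algorithm.* A phase starts with all servers at a center $c$. Let $\phi(t)$ be the optimal cost in $\mathbb R^d$, starting from $c$, of the phase so far. Stay at $c$ while $\phi=0$. When $\phi$ first becomes positive, set $R=2^{\lfloor\log_2\phi\rfloor}$.

The radius $R$ *fails* in round $t$ if the phase up to $t$ has no $(c,R)$-admissible path. Until it fails, serve the requests with a fresh copy of the algorithm of Lemma 10. When it fails, return to $c$ and proceed as follows.

- If $\phi(t)>R/8$, the failure is *forced*. Double $R$ and examine the same round again.
- Otherwise the failure is *optional*. If $R<96k$, double $R$ and examine the round again with probability $\frac12(1-1/U)$. In all other cases, close the phase. To do so, serve round $t$ from the end of a path attaining $\phi(t)$, and gather the servers at the point $c'$ of Lemma 6.

*Closing a phase.* At an optional failure, lift one server of the path attaining $\phi$ to height $\delta R$. This adds at most $\Lambda\delta^2R^2/2$ to its cost, where $\Lambda$ is the weight of the phase. The lifted path is not admissible, so $\Lambda\ge1/(\delta^2R)$. By Lemma 6, the convex hull of the final positions of any path of cost $C$ in the phase is within
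$$C+\delta^2R/2\tag{6}$$
of $c'$. In particular, closing costs $O(R)$.

At the start of a phase, let $D$ be the distance from $c$ to the convex hull of the servers of $u$. Let $e_i=\|u^i-c\|$ and $E=\max_ie_i$. Inductively, (6) gives $D\le2$, so $E\le3$ and $\phi\le4k$. All radii are therefore below $192k$, and the algorithm stays in $\mathbb B(0,O(1))$. It remains to show that the expected sum of all radii used is $O(K)$.

*Paid radii.* Condition on the start of a phase. The possible radii and their failure rounds are then determined. Let $C_R$ be the cost of $u$ in the phase through the failure of $R$. Call $R$ *paid* if it never fails or if $C_R+D\ge R/(64k)$.

Let $R^*$ be the least power of two with $R^*\ge16kE$, or $R^*=0$ if $E=0$. Then $R^*<96k$. Three kinds of failing radii are paid.

(i) *A forced radius $R\ge R^*$.* Here $C_R\ge\phi-kE\ge R/16$.

(ii) *The radius $R=R^*$.* The path $u$ is not admissible. Either $C_R>R$, or its diameter falls below $\delta R$ at some time. In the latter case $R/(32k)<E\le D+\delta R+C_R$, and $\delta\le1/(64k)$.

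(iii) *An optional radius $R<R^*$ such that no $e_i$ lies in $(R/(32k),\,5\sqrt\kappa R]$.* Since $E>R/(32k)$, some server is *far*, meaning $e_i>5\sqrt\kappa R$. Suppose that $C_R<R/(64k)$. Keep the other servers of $u$, park one far server at $a=(c,R)$, and park the remaining far servers at $c$.

Let $w$ attain $\phi$. If a request is served by a far server $u^i$ and by $w^j$, these two are at least $4\sqrt\kappa R$ apart. By (3), $16\kappa\lambda_tR^2\le4(f_t(u_t^i)+f_t(w_t^j))$. Lemma 5 now gives
$$f_t(a)\le2f_t(w_t^j)+2\kappa\lambda_tR^2\le3f_t(w_t^j)+f_t(u_t^i).$$
The modified path has inner cost at most $C_R+3\phi\le R$ and is admissible. This contradicts the failure of $R$.

*Summing the radii.* Let $b(R)=R\Pr[\text{the phase reaches }R]$. Passing to the next radius multiplies $b$ by 2 after a forced failure and by $1-1/U$ after an optional one. Consider a maximal block of consecutive unpaid radii. By (ii), it lies on one side of $R^*$.

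- A block below $R^*$ is followed by a paid radius $R'$. By (iii), it contains at most $U$ optional radii. Since $(1-1/U)^U\ge1/4$, its values of $b$ sum to at most $4(U+1)b(R')$.
- A block above $R^*$ contains only optional radii, by (i). The first radius of a phase is never optional, so the block is preceded by a paid radius $R'$. Its values sum to at most $2Ub(R')$.

Let $S_p$ be the sum of the radii reached in phase $p$. Let $C_p$ be the cost of $u$ in that phase, plus 3 if the input ends before the phase closes. Then $\sum_pC_p\le4$. The paid radii reached in phase $p$ sum to at most $128k(C_p+D_p)$. Consequently,
$$\mathbb ES_p\le K\,\mathbb E[C_p+D_p],\qquad D_1=0,\qquad D_{p+1}\le C_p+\delta^2S_p/2.$$
Summing gives $\mathbb E\sum_pS_p\le16K=O(\log\kappa)$. By Lemma 10,
$$\rho_k=O(\log\kappa)\,\big(\rho_{k-1}+\sqrt\kappa\log^5\kappa\big),$$
which completes the induction. ∎

## 7 Lower bounds

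The bounds $\Omega(\kappa^{1/3})$ and $\Omega(\lambda^{-1/2})$ are the convex results quoted in Section 2. All remaining bounds come from one construction. For Euclidean movement, we may assume $\kappa\ge4$, and we put $\lambda=1/\kappa$, $W=\lceil\kappa\rceil$ and $\omega=1$. For squared movement, put $W=\lceil\lambda^{-1/2}\rceil$ and $\omega=\lambda^{-1/2}$. In both cases $\lambda W=\Theta(1/\omega)$.

**The code.** Let $n\ge40$ and $N=\lceil n/10\rceil$. Choose $S_0\subseteq\{\pm n^{-1/2}\}^n$ of size $2^N$ with $|\langle z,z'\rangle|\le1/2$ for distinct words. A greedy choice works, since by Hoeffding's inequality each word excludes at most a fraction $2e^{-n/8}$ of the cube.

For $S\subseteq S_0$, let $K(S)=\operatorname{conv}(S\cup-S)$. Put $\gamma=1/100$. Call a point $x$ *uncommitted* if $\operatorname{dist}(x,K(S))>\gamma$ or $\|x\|\le1-\gamma$.

For any other $x$, some $z\in S\cup-S$ has $\langle x,z\rangle\ge\|x\|^2-\gamma\|x\|$. Then
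$$\|x-z\|^2\le1+\gamma^2-(\|x\|-\gamma)^2\le4\gamma=1/25.$$
We say that $x$ is *committed* to that word. If the word is deleted from $S$, the distance from $x$ to $K(S)$ becomes at least $1/2-1/5$.

We will also use the following consequence of the triangle inequality:
$$\textstyle\sum_i(n^{-1/2}-|x_i|)_+^2\ge(1-\|x\|)_+^2.\tag{7}$$

**The instance.** Start at $0\in\mathbb R^n$ with $W$ rounds of cost $\frac\lambda2\|x\|^2$, followed by $W$ main rounds. Let $p=\min\{1,(N-1)/(2W)\}$. In each main round, if at least four words remain, delete a uniformly random half of them with probability $p$. By Markov's inequality, at least four words remain throughout with probability at least $1/2$.

Let $S_t$ be the surviving set. The cost is
$$f_t(x)=\tfrac\lambda2\|x-v_t\|^2+h_t(x).$$
The function $h_t\ge0$, specified below, is $\frac34$-smooth and vanishes at a point $v_t$ of the unit ball. Thus $f_t$ satisfies (1), and it is $\kappa\lambda$-smooth in the Euclidean case. By Lemma 5, for either movement cost, the learner pays at least
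$$\tfrac12\min\big\{1,\ \min_jh_t(x_{t-1}^j)\big\}\tag{8}$$
in the round, where $j$ ranges over its servers.

### 7.1 Negative curvature

Let $\psi(a)=\cos^2(\pi\sqrt n\,a/2)/(2\pi^2n)$. Then $|\psi''|\le1/4$, $\psi(\pm n^{-1/2})=0$ and $\psi(a)\ge(n^{-1/2}-|a|)_+^2/(2\pi^2)$. Draw a uniform cyclic shift $\tau$ in each round, choose $v_t\in S_t$, and set
$$h_t(x)=\tfrac14\operatorname{dist}(x,K(S_t))^2+\lambda\textstyle\sum_{i\le n}\theta_i\,\psi(x_{i+\tau}).$$
Assumption 2 holds with a diagonal matrix whose entries are $\lambda\theta_1,\dots,\lambda\theta_n$.

A comparator can walk at constant speed to a final survivor during the first $W$ rounds and stay there. Hence $\mathrm{OPT}=O(\lambda W)$.

Consider a main round that begins with at least four words. If the learner is uncommitted, (7) and (8) give expected cost $\Omega(\lambda\bar\theta_n)$. If it is committed, its word is deleted with probability $p/2$, so its expected cost is $\Omega(p)$. Since $\lambda\bar\theta_n\le1$, the total is $\Omega(\min\{W\lambda\bar\theta_n,n\})$. The ratio is therefore
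$$\Omega\big(\min\{\bar\theta_n,\omega n\}\big).\tag{9}$$
This extends to $n<40$, because $\bar\theta_{40}\ge\bar\theta_n/40$.

Let $n^*$ be the least $n$ with $\bar\theta_n\le\omega n$, so that $\Gamma(\omega)\le2\omega n^*$. If $n^*\ge2$, apply (9) at $n^*-1$. If $n^*=1$, the convex bounds suffice. This proves the lower bounds in Theorems 1 and 2.

Against a deterministic learner, choose the worst shift and delete only the word to which it is committed, as long as four words remain. Each such round costs $\Omega(\lambda\bar\theta_n)$, and each deletion costs $\Omega(1)$. The ratio is $\Omega(\min\{\bar\theta_n,\omega2^N\})$. Taking $n=40+\lceil10\log_2(1+\theta_1)\rceil$ and using $\bar\theta_n\ge\theta_1/n$ completes the proof of Theorem 3. ∎

### 7.2 Multiple servers

First let $k=2$. Draw a uniform coordinate $i$ and a uniform sign $s$ in each round. Set
$$F_t=\{x\in K(S_t):x_i=s/\sqrt n\},\qquad h_t(x)=\tfrac14\operatorname{dist}(x,F_t)^2,\qquad v_t\in F_t.$$
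The cost $f_t$ is strongly convex. For a final survivor $z$, one of $z$ and $-z$ lies in each $F_t$, so $\mathrm{OPT}=O(1)$.

Let the learner's servers be $x$ and $x'$, and suppose that $x'$ is uncommitted. For each $i$, one of the two signs gives $\operatorname{dist}(x,F_t)\ge n^{-1/2}$. Moreover,
$$\operatorname{dist}(x',F_t)\ge\max\big\{\operatorname{dist}(x',K(S_{t-1})),\ (n^{-1/2}-|x_i'|)_+\big\}.$$
By (7) and (8), the expected cost is $\Omega(1/n)$. If instead both servers are committed and at least four words remain, their words are all deleted with probability at least $p/6$.

The ratio is thus $\Omega(\min\{\kappa/n,n\})$, which is $\Omega(\sqrt\kappa)$ for $n=40+\lceil\sqrt\kappa\rceil$.

Against a deterministic learner, choose the worst pair $(i,s)$, and delete the committed words whenever both servers are committed and at least four words remain. This gives $\Omega(\min\{\kappa/n,2^N\})$, which is $\Omega(\kappa/\log\kappa)$ for $n=40+\lceil10\log_2\kappa\rceil$.

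For $k>2$, we pin the extra servers as in Bubeck et al. (2021). Fix a unit vector $a$, and request $\|x-10ja\|^2$ for $j=1,\dots,k-2$ before each main round. The optimum remains $O(1)$. If the learner pays less than 1 on these requests, then $k-2$ distinct servers end at distance at least 8 from the origin, where $h_t\ge1$. The argument above applies to the other two servers. This completes the proof of Theorem 4. ∎

## 8 Conclusion

Under quadratic growth, the spectrum of the negative curvature determines the optimal dimension-free ratio up to constants, for both movement costs. For well-conditioned convex costs, the optimal exponent of $\kappa$ is $1/3$ with one server and $1/2$ with any fixed larger number. Without randomization, the second exponent is 1. We leave open the logarithmic gaps in Theorems 3 and 4, the optimal dependence on $k$, and the ratios attainable in polynomial time.

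## Disclosure of generative AI use

This paper was written by an AI model. Its proofs have not been independently verified.

## Appendix A. Proofs of supporting results

### A.1 Proofs of Lemmas 5, 6 and 7

**Lemma 5.** Smoothness gives $0\le g(x-\nabla g(x)/L)\le g(x)-\|\nabla g(x)\|^2/(2L)$, which is the first claim. It follows that
$$g(x)\le g(y)+\sqrt{2Lg(y)}\,\|x-y\|+\tfrac L2\|x-y\|^2\le2g(y)+L\|x-y\|^2.\qquad∎$$

**Lemma 6.** Let $d_t$ be the distance from $v_t$ to the server used in round $t$. The final position of that server is within $P+d_t$ of $v_t$. Average with weights $\lambda_t/\Lambda$, and use $\sum_t\lambda_td_t/\Lambda\le(\sum_t\lambda_td_t^2/\Lambda)^{1/2}\le\sqrt{2H/\Lambda}$. ∎

**Lemma 7.** Let $z_t=\mathbb E_{\pi_{t-1}}e^{-\beta\ell_t}$. The retained mass is $e^{-\beta\ell_t}\pi_{t-1}=z_t\pi_t$, so $Y_t\sim\pi_t$ by induction. The redraw probability is $1-z_t\le-\ln z_t$. By Jensen's inequality, $\beta\mathbb E_{\pi_t}\ell_t\le\ln\mathbb E_{\pi_t}e^{\beta\ell_t}=-\ln z_t$. Finally,
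$$-\sum_t\ln z_t=-\ln\mathbb E_\pi e^{-\beta\sum_t\ell_t}\le\beta\,\mathbb E_\nu\sum_t\ell_t+\mathrm{KL}(\nu\|\pi),$$
again by Jensen's inequality. ∎

### A.2 Proof of Lemma 11

Let $\hat w$ be an admissible path, and put
$$J_1=k^2\lceil\log_2(50\kappa)\rceil,\qquad J=\lceil\log_2(16/\delta)\rceil+J_1,\qquad\varepsilon=2^{-J-J_1-2},\qquad\varepsilon'=\frac{\varepsilon}{65\kappa}.$$
Thus $J=O(\log\kappa)$.

**Landmarks.** Let $\eta=\varepsilon/16$. Suppose that $v_t$ is farther than $\varepsilon$ from $Z$. Add it to $Z$ if round $t$, together with the earlier light rounds whose minimizers are within $4\eta$ of $v_t$, has weight exceeding $2/\eta^2$. Classify the round as heavy or light after this update.

The positions of $\hat w$ are covered by $M\le k+1/\eta$ balls of radius $\eta$ centered on the path. Double their radii. By (3), requests with minimizers outside the doubled balls have total weight at most $2/\eta^2$.

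The light rounds in one doubled ball also have weight at most $2/\eta^2$, since the last of them did not create a landmark. The total light weight is therefore at most $2(M+1)/\eta^2$.

Each new landmark has a minimizer from some doubled ball within $4\eta$, so it is within $6\eta<\varepsilon/2$ of a center. Landmarks are more than $\varepsilon$ apart. Hence $|Z|\le M+1$ and $Z\subseteq\mathbb B(0,3)$.

**Breaks.** A round is a *break* if it is the first round, if it adds a landmark, or if the running sum of $\lambda_t(1+\|v_t\|^2)$ over light rounds reaches a new multiple of $\varepsilon'$. Since
$$\lambda_t\|v_t\|^2\le4\min_if_t(\hat w_t^i)+8\lambda_t,$$
there are at most poly breaks. On an interval without breaks, $Z$ is constant and this sum grows by at most $\varepsilon'$.

**Models and ticks.** A *type* consists of a scale $r\in\{1,\frac12,\dots,2^{-J}\}$ and, for each server $i$, a landmark $z_i$ and a power of two $h_i\in[4r,4]$. There are at most poly types. Each defines the following model problem.

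- Light rounds cost nothing.
- A server with $h_i=4r$ is *free*. It stays in $\mathbb B(z_i,5r)$, pays for its movement, and serves a heavy round from $x$ at price $\lambda_t\|x-v_t\|^2$.
- Every other server is *frozen*. It serves a heavy round at price $\lambda_t(h_i+\|z_i-v_t\|)^2$.
- If all servers are free, their diameter must remain at least $\delta$.

The *clock* of a type starts in a given round and stops at the next break. It sounds an *alarm* whenever the least inner model cost of the rounds since its last alarm, or since its start, exceeds $\varepsilon'$.

Let $\mathcal T_0$ consist of the breaks and the rounds just after them. To obtain $\mathcal T_{\ell+1}$, start the clock of every type at every round of $\mathcal T_\ell$ that is not a break. Add to $\mathcal T_\ell$ the first $\lceil200/\varepsilon'\rceil$ alarms of each clock, and the rounds just after them.

The ticks are $\mathcal T_J$. They are determined online, and there are at most $\mathrm{poly}^{J+1}$ of them. This proves part 1.

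**Bisection.** We process intervals recursively, beginning with all rounds at depth 0. An interval $I$ at depth $\ell$ begins in $\mathcal T_\ell$, and $\hat w$ has inner cost at most $r=2^{-\ell}$ on it. Let $u$ be its first configuration. A pair of servers *blocks* the scale $r$ if its distance in $u$ lies in $(8r,50\kappa r]$.

If $r\le\delta/16$ and no pair blocks $r$, output $I$ with scale $r$. It has at least two clusters, because $u$ has diameter at least $\delta$.

Otherwise, let $t^*$ be the first round at which the accumulated inner cost exceeds $r/2$, or the last round of $I$ if there is none. If $t^*$ is a break, cut it out as an exceptional round.

If it is not a break, let $s$ be the later of the first round of $I$ and the round after the last break before $t^*$. Let $z_i$ be the landmark nearest to $u^i$ in round $s$. Let $h_i$ be the least power of two with $h_i\ge\max\{4r,\|u^i-z_i\|\}$. Consider the clock of this type started at $s\in\mathcal T_\ell$.

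While this clock runs inside $I$, the path $\hat w$ is feasible for the model. For a frozen server and a heavy round,
$$\|\hat w_t^i-v_t\|\ge h_i/2-r-\varepsilon\ge h_i/4,\qquad\text{so}\qquad h_i+\|z_i-v_t\|\le10\|\hat w_t^i-v_t\|.$$
By (3), the model cost of $\hat w$ is at most 200. All alarms inside $I$, and the rounds just after them, therefore belong to $\mathcal T_{\ell+1}$.

If $t^*$ is an alarm, cut it out as an exceptional round. Otherwise cut out the maximal subinterval of $I$ around $t^*$ that contains no alarm or break, and call it a *bridge*.

In every case, the remaining left and right parts have inner cost at most $r/2$. All nonempty parts begin in $\mathcal T_{\ell+1}$. Process the left and right parts at depth $\ell+1$.

Once a pair blocks a scale $r$, its distance stays above $7r$ throughout that interval. It can therefore block at most $\lceil\log_2(50\kappa)\rceil$ scales along a branch. Fewer than $J_1$ scales are blocked on each branch, so the recursion stops by depth $J$. It is binary, so the output scales sum to at most 1. There are fewer than $2^J$ bridges and exceptional rounds.

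**The new path.** Let $w=\hat w$ outside the bridges. On a bridge, let the free servers follow a model solution of cost at most $\varepsilon'$, and keep each frozen server at $u^i$. These positions lie in $\mathbb B(0,8)$.

By (3), movement and heavy rounds cost at most $\kappa\varepsilon'$ on a bridge. Its light rounds cost at most $64\kappa\varepsilon'$. The inner cost of each bridge is thus at most $\varepsilon$, and the total hitting cost of $w$ is at most $1+2^J\varepsilon\le2$.

On a bridge cut at depth $\ell$, each server of $w$ is within $10\cdot2^{-\ell}$ of the corresponding server of $\hat w$. There are at most $2^\ell$ such bridges, so $w$ has length $O(J)$.

Finally, give each bridge a power of two $r\in[\varepsilon,2^{-J-2}]$ that no pair of its first configuration blocks. One exists because there are $J_1+1$ candidates. These scales sum to less than 1.

If all servers of the bridge are free, its diameter is at least $\delta>8r$, so it has at least two clusters. Otherwise some frozen server is farther than $4\cdot2^{-J}\ge16r$ from $Z$. If there is only one cluster, all its servers are then farther than $8r$ from $Z$. This proves parts 2 and 3. ∎
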